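# Quadratic Range Estimation: The Exact Threshold Between NP-Hard and Feasible ε² Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kreinovich proved that, on intervals of width $\le\varepsilon$, estimating the range of a quadratic polynomial with accuracy $c\,\varepsilon^2$ is NP-hard for small $c$, while accuracy $\varepsilon^{2-\delta}$ is asymptotically feasible. We find the coefficient of $\varepsilon^2$ at which the complexity changes. Let $S$ be the sum of the absolute values of the quadratic coefficients. For an explicit constant $c^*\approx0.02845$, accuracy $c\,S\varepsilon^2$ is feasible for every $c>c^*$ and NP-hard for every $c<c^*$. The sharp hardness bound uses the Unique Games Theorem, established in a 2026 preprint. With a natural extension of $S$, the same threshold applies to every fixed degree when the intervals are sufficiently narrow relative to the largest input.

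## 1 Formulation of the Problem

Interval computations start from the following task. We know a polynomial $f(x_1,\ldots,x_n)$ and an interval for each variable, and we need the smallest and the largest value of $f$ on the resulting box. Gaganov [5] showed that this task is NP-hard, and it remains so for quadratic polynomials [18]. For general polynomials, even an enclosure whose width is within a constant factor of the true width is NP-hard to compute [12].

A. Neumaier asked which accuracies are feasible, i.e., attainable in polynomial time, when the width $\varepsilon$ of the intervals tends to 0. The following answer appears in [11].

**Theorem.** (Kreinovich 2002) *Fix a bound on the non-linearity degree (see Definition 1). For sufficiently small $c>0$, asymptotic accuracy $c\,\varepsilon^2$ is NP-hard for quadratic polynomials. For all $c,\delta>0$, asymptotic accuracy $c\,\varepsilon^{2-\delta}$ is feasible for polynomials of any fixed degree.*

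This determines the critical exponent of $\varepsilon$ but leaves the coefficient open. In [11], the coefficient shown to be hard is a small constant, whereas the one shown to be feasible grows polynomially with $n$.

The closest later results come from the theory of approximation algorithms. For multilinear quadratic forms with no linear terms, on boxes centered at 0, the Goemans–Williamson algorithm [6] and the Unique Games hardness result of [10, 13] give a threshold of about $0.0263\,S\varepsilon^2$. Range estimation also has to accommodate squares and arbitrary linear terms, and the linear terms must not enter the error bound. Raghavendra [16] proved, under the Unique Games Conjecture, that semidefinite programming is optimal for constraint satisfaction problems. That theorem does not give explicit constants.

Our two constructions come from work on cuts of prescribed size. Raghavendra and Tan [17] introduced a Gaussian rounding that preserves mean values. Austrin and Stanković [3], using a reduction of Austrin, Khot, and Safra [2], obtained hardness ratios that agree numerically with its performance. In [3], the algorithmic and hardness ratios are minima of the same function over different domains, and their agreement rests on computation.

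In this paper, we identify the worst case of this rounding analytically for *additive* error (Lemma 2). This is the main new step. We also extend the rounding to continuous variables and squares. The resulting upper bound coincides exactly with the lower bound obtained from the reduction of [2, 3].

We use the following recent resolution of Khot's Unique Games Conjecture [9]. A *unique game* is a bipartite graph with a permutation $\pi_e$ of $\{1,\ldots,R\}$ on each edge $e=(v,w)$. A labeling $\ell$ of the vertices *satisfies* $e$ if $\ell(v)=\pi_e(\ell(w))$.

**Unique Games Theorem.** (OpenAI 2026, preprint [14]) *For every $\eta\in(0,1/2)$, there is an $R$ for which it is NP-hard to distinguish games where some labeling satisfies a fraction $\ge1-\eta$ of the edges from games where every labeling satisfies a fraction $\le\eta$.*

## 2 Definitions and the Main Result

Coefficients and interval endpoints are rational. A polynomial is given as a list of monomials, each written out as a product of variables.

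**Definition 1.** *Let $f$ be a polynomial of degree $d$ on a box. Denote by $\varepsilon$ the largest width of the intervals, and by $B$ the largest absolute value of their endpoints.*

- *Following [11], a monomial of degree $d_k\ge2$ with coefficient $c_k$ has non-linearity degree $D_k=|c_k|B^{d_k-2}$. The non-linearity degree of $f$ is $\max_kD_k$.*
- *The total non-linearity of $f$ is*
$$S=\sum_{k:\,d_k\ge2}\binom{d_k}{2}D_k .$$

For quadratic $f$, this is the sum of the absolute values of the quadratic coefficients.

**Definition 2.** *An algorithm estimates the range with accuracy $\alpha$ if it computes both endpoints with error at most $\alpha$. For a fixed degree and a fixed bound on the non-linearity degree, the accuracy is asymptotic if it is required only for $\varepsilon\le\varepsilon_0(n)$, where $\varepsilon_0(n)>0$ is computable in time polynomial in $n$.*

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For jointly normal standard variables $g,g'$ with correlation $\rho$, put $G_\rho(s,t)=\Pr[g\le s,\ g'\le t]$.

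**Definition 3.** *The threshold constant is $c^*=\kappa/2$, where*
$$\kappa=\sup_{0<p<1/2}G_{-p/(1-p)}\bigl(\Phi^{-1}(p),\Phi^{-1}(p)\bigr).$$

Numerically, $\kappa\approx0.0569$, attained near $p=0.425$. No proof below uses these decimals.

The algorithm is based on the standard semidefinite relaxation with McCormick inequalities (see [1]). Let $K_n$ be the set of pairs $(p,X)$, with $p\in[0,1]^n$ and $X$ symmetric, such that $X-pp^T$ is positive semidefinite and
$$\max(0,p_i+p_j-1)\le X_{ij}\le\min(p_i,p_j)\quad\text{for all }i\le j.\tag{1}$$

**Proposition 1.** *Let $q(z)=a_0+\sum_ia_iz_i+\sum_{i\le j}a_{ij}z_iz_j$, and let $V$ be the minimum of $a_0+\sum_ia_ip_i+\sum_{i\le j}a_{ij}X_{ij}$ over $K_n$. Then*
$$V\le\min_{z\in[0,1]^n}q(z)\le V+\kappa\sum_{i\le j}|a_{ij}|.$$

(All proofs are collected in Section 3.)

The midpoint of these two bounds has error at most $c^*\sum|a_{ij}|$. The next theorem shows that this coefficient is optimal unless P=NP.

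**Theorem 1.** *Let $0<c<c^*$ and $0<\delta<1$, and let $D>0$ be rational. Let $\varepsilon(n)\in(0,1]$ be rational and computable in time polynomial in $n$. Then estimating the range with accuracy $c\,S\varepsilon^2$ is NP-hard. This holds even for quadratic polynomials on $[1-\varepsilon(n),1]^n$ whose non-linear part is $D$ times a sum of $m\ge n^{2-\delta}$ distinct products $x_ix_j$, $i<j$.*

*The proof uses the Unique Games Theorem. For $c<1/136$, that theorem is not needed.*

In particular, the small constant in [11] can be replaced by an almost quadratic function of $n$. This consequence needs only classical hardness results and the familiar idea of replicating variables.

**Corollary.** *For all $C>0$, $0<\delta<1$, and rational $D>0$, asymptotic accuracy $C\,n^{2-\delta}\varepsilon^2$ is NP-hard for quadratic polynomials of non-linearity degree $\le D$.*

Above the threshold, the problem is feasible.

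**Theorem 2.** *For every $c>c^*$, there is a deterministic feasible algorithm that estimates the range of every polynomial of degree $d\ge2$, on every box with $\varepsilon>0$, with accuracy*
$$\left(c+\frac{d-2}{24}\cdot\frac{\varepsilon}{B}\right)S\,\varepsilon^2 .$$

Thus, for quadratic polynomials, $c^*$ is the threshold with no restriction on the widths. For each fixed higher degree, it is the threshold as $\varepsilon/B\to0$, and the required narrowness does not depend on $n$. We make no claim about $c=c^*$ itself.

Since $\varepsilon\le2B$ and $S\le\binom d2\binom{n+d}{d}\max_kD_k$, Theorem 2 also implies the feasibility results of [11].

*Comment.* Moving the endpoints outward by $\alpha$ turns an estimate of accuracy $\alpha$ into an enclosure that overshoots each endpoint by at most $2\alpha$. Moving them inward gives the converse. So the threshold for guaranteed enclosures is $\kappa$.

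Finally, because $c^*\approx0.02845$ is below $1/24$, the following observation shows that the term $\varepsilon/B$ cannot be dropped from Theorem 2 unless P=NP.

**Proposition 2.** *For cubic polynomials on boxes centered at 0, accuracy $c\,S\varepsilon^2$ is NP-hard for every $0<c<1/24$.*

## 3 Proofs

**Proof of Proposition 1.** Put $\sigma(s)=\sqrt{\Phi(s)\Phi(-s)}$. We use Plackett's identity [15], written in terms of $u=(s+t)/2$ and $v=(s-t)/2$:
$$\frac{\partial G_r(s,t)}{\partial r}=\varphi_r(s,t):=\frac1{2\pi\sqrt{1-r^2}}\exp\left(-\frac{u^2}{1+r}-\frac{v^2}{1-r}\right).\tag{2}$$

**Lemma 1.**

- (a) $\sigma(s)^2\ge\frac14e^{-2s^2/\pi}$.
- (b) *The function $\varphi(s)/\sigma(s)^2$ is even and non-decreasing in $|s|$.*
- (c) *If $s^2\le3$, then $(\ln\sigma)''(s)\le-2/\pi+0.09\,s^2$.*

*Proof.* We have $\sigma(s)^2=G_1(s,s)-G_0(s,s)$. Integrating (2) and substituting $r=\cos2\omega$ gives
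$$\sigma(s)^2=\tfrac14\,\mathbb E\,e^{-\Lambda s^2},\qquad\Lambda=\frac1{2\cos^2\omega},$$
where $\omega$ is uniform on $[0,\pi/4]$. Here
$$\Lambda\ge\frac12,\qquad\mathbb E\Lambda=\frac2\pi,\qquad\operatorname{Var}\Lambda=\frac4{3\pi}-\frac4{\pi^2}<0.0192.$$
Part (a) is Jensen's inequality. Part (b) follows from $\varphi(s)/\sigma(s)^2=4\varphi(0)/\mathbb E\,e^{-(\Lambda-1/2)s^2}$.

For (c), let $F(x)=\ln\mathbb E\,e^{-\Lambda x}$. Then $F''(x)$ is the variance of $\Lambda$ after its distribution is reweighted by the density $e^{-\Lambda x}/\mathbb E\,e^{-\Lambda x}$. For $0\le x\le3$, this density is at most $e^{3(2/\pi-1/2)}<1.51$. A variance does not exceed the mean square deviation from $2/\pi$, so
$$F''(x)\le1.51\cdot0.0192<0.03,\qquad F'(x)\le-2/\pi+0.03\,x.$$
It remains to use $(\ln\sigma)''(s)=F'(s^2)+2s^2F''(s^2)$. ∎

**Lemma 2.** *Let $s,t$ be real, let $|\rho|\le1$, and put $X=\Phi(s)\Phi(t)+\rho\,\sigma(s)\sigma(t)$. If*
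$$\max(0,\Phi(s)+\Phi(t)-1)\le X\le\min(\Phi(s),\Phi(t)),$$
*then $|X-G_\rho(s,t)|\le\kappa$.*

*Proof.* Write $L(s,t,\rho)=X-G_\rho(s,t)$.

*Step 1: normalization.* Replacing $(t,\rho)$ by $(-t,-\rho)$ replaces $X$ by $\Phi(s)-X$. This preserves the hypothesis and changes the sign of $L$. We may also interchange $s$ and $t$. So assume $\rho\ge0$ and $s\ge t$.

Call such a triple *admissible* if $X\le\Phi(t)$. This condition has the equivalent forms
$$\rho\,\sigma(s)\sigma(t)\le\Phi(t)\Phi(-s),\qquad\rho^2\le\exp\left(-\int_t^s\frac{\varphi(x)}{\sigma(x)^2}\,dx\right).\tag{3}$$
By Lemma 1(b), among intervals of a given length the integral is smallest on the one centered at 0. Hence, if $(s,t,\rho)$ is admissible, so is $(v,-v,\rho)$.

By (2), the difference $G_\rho(s,t)-\Phi(s)\Phi(t)$ is non-negative. Its Hermite expansion is $\sum_{k\ge1}\rho^kh_k(s)h_k(t)$, where $\sum_{k\ge1}h_k(s)^2=\sigma(s)^2$. By the Cauchy–Schwarz inequality, it is at most $\rho\,\sigma(s)\sigma(t)$. Therefore
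$$0\le L(s,t,\rho)=\rho\,\sigma(s)\sigma(t)-\int_0^\rho\varphi_r(s,t)\,dr\le\rho\,\sigma(s)\sigma(t).\tag{4}$$

*Step 2: symmetric triples.* Put $\Psi(v)=2\Phi(v)-1$ and
$$M(v,\rho)=L(v,-v,\rho)=(1+\rho)\sigma(v)^2-G_\rho(v,-v).$$
For $v\ge0$, admissibility means $\Psi(v)\le(1-\rho)/(1+\rho)$. Call the pair $(v,\rho)$ *tight* if equality holds. We show that $M\le\kappa$ for all admissible pairs. If $\rho=1$, then $v=0$ and $M=0$, so let $\rho<1$.

For $\rho\le3/4$, identity (2) and Lemma 1(a) give
$$\frac{\partial M}{\partial\rho}\ge e^{-v^2}\left(\frac14-\frac1{2\pi\sqrt{1-\rho^2}}\right)>0.$$

For the other derivative, we use $\partial_sG_\rho(s,t)=\varphi(s)\Phi\bigl((t-\rho s)/\sqrt{1-\rho^2}\bigr)$ and get
$$\frac{\partial M}{\partial v}=\varphi(v)\bigl[\Psi(kv)-(1+\rho)\Psi(v)\bigr],\qquad k=\sqrt{\frac{1+\rho}{1-\rho}}.$$
If $\rho\ge3/4$, then $k>5/2$. Admissibility then gives $\Psi(v)\le1/7$, so $v<1/5$. Consequently,
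$$\Psi(kv)\ge\frac52\int_{-v}^v\varphi(5x/2)\,dx\ge\frac52e^{-1/8}\Psi(v)\ge2\Psi(v),$$
and $\partial M/\partial v\ge0$.

If $\rho<3/4$, increase $\rho$ until the pair is tight or $\rho=3/4$. If the pair is not yet tight, increase $v$ until it is. Neither move decreases $M$.

At the resulting tight pair, $p=\Phi(-v)$ lies in $(0,1/2)$, $\rho=p/(1-p)$, and $X=p$. Thus
$$M=p-G_\rho(v,-v)=G_{-\rho}(-v,-v)\le\kappa.$$
This proves the claim. In particular,
$$\kappa\ge M(0,1/\sqrt2)=(\sqrt2-1)/8>1/20.$$

*Step 3: where a large error can occur.* It remains to treat admissible triples with $L>1/20$. By (3) and (4), both $\Phi(t)$ and $\Phi(-s)$ exceed $1/20$. Since $\Phi(-\sqrt3)<1/20$, we get
$$s^2,\ t^2,\ u^2,\ v^2\le3.$$
From $L\le\rho/4$ we get $\rho>1/5$. Moreover, $X\le\Phi(t)=G_1(s,t)$, so
$$\frac1{20}<L\le\int_\rho^1\varphi_r(s,t)\,dr\le\frac{\arccos\rho}{2\pi}.$$
Hence the number $z=\sqrt{(1-\rho)/(1+\rho)}=\tan(\frac12\arccos\rho)$ satisfies
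$$0.15<\pi/20<z<\sqrt{2/3}<0.82.\tag{5}$$

*Step 4: symmetrization.* For these triples, we prove that $L(s,t,\rho)\le M(v,\rho)$. Put
$$\theta=0.59-0.09v^2,\qquad A=\rho\,\sigma(v)^2,\qquad w(r)=\varphi_r(v,-v).$$
Since $\sigma$ is even, $\sigma(s)\sigma(t)=\sigma(v+u)\sigma(v-u)$. Lemma 1(c) applies between $v-u=-t$ and $v+u=s$, and gives
$$\ln\frac{\sigma(s)\sigma(t)}{\sigma(v)^2}=\int_{-|u|}^{|u|}(|u|-|x|)(\ln\sigma)''(v+x)\,dx\le-u^2\left(\frac2\pi-0.09v^2-0.015u^2\right)\le-\theta u^2.$$
By (2) and (4), it follows that
$$L(s,t,\rho)\le Ae^{-\theta u^2}-\int_0^\rho e^{-u^2/(1+r)}w(r)\,dr.\tag{6}$$

Next,
$$J:=\int_0^\rho\frac{w(r)}{1+r}\,dr\le\frac{e^{-v^2}}{2\pi}\int_0^\rho\frac{dr}{(1+r)\sqrt{1-r^2}}=\frac{e^{-v^2}}{2\pi}(1-z).$$
The ratio $(1-z)/\rho=(1+z^2)/(1+z)$ is convex in $z$, and it is below $0.92$ at both $z=0.15$ and $z=0.82$. So (5) and Lemma 1(a) give
$$\frac JA\le\frac2\pi\cdot0.92\,e^{-(1-2/\pi)v^2}\le\frac{0.59}{1+0.36v^2}\le\theta.$$
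The last inequality holds because $\theta\,(1+0.36v^2)=0.59+v^2(0.1224-0.0324v^2)$ and $v^2\le3$.

By (4), $M=A-\int_0^\rho w(r)\,dr\ge0$. Consider a random variable that equals 0 with probability $M/A$, and equals $1/(1+r)$ with probability $w(r)\,dr/A$ for $0\le r\le\rho$. Its mean is $J/A$. By Jensen's inequality,
$$M+\int_0^\rho e^{-u^2/(1+r)}w(r)\,dr\ge Ae^{-u^2J/A}\ge Ae^{-\theta u^2}.$$
Together with (6) and Step 2, this gives $L\le M\le\kappa$. ∎

We return to the proposition. For every $z\in[0,1]^n$, the pair $(z,zz^T)$ belongs to $K_n$. This proves the left inequality.

For the right inequality, take a minimizer $(p,X)\in K_n$. We construct a random point $Z\in[0,1]^n$ with
$$\mathbb EZ_i=p_i,\qquad|\mathbb EZ_iZ_j-X_{ij}|\le\kappa\quad(i\le j).\tag{7}$$
If $p_i\in\{0,1\}$, set $Z_i=p_i$. In this case (1) forces $X_{ij}=p_ip_j$ for all $j$, so these indices contribute no error.

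For the other indices, put
$$t_i=\Phi^{-1}(p_i),\qquad\rho_{ij}=\frac{X_{ij}-p_ip_j}{\sigma(t_i)\sigma(t_j)}.$$
The matrix $(\rho_{ij})$ is positive semidefinite, and $\rho_{ii}\le1$ by (1). Let $g$ be a centered Gaussian vector with this covariance. Let $\xi_i$ be standard normal variables, independent of each other and of $g$. Define
$$Z_i=\Pr\left[g_i+\sqrt{1-\rho_{ii}}\,\xi_i\le t_i\ \Big|\ g\right].$$
Then $\mathbb EZ_i=p_i$ and $\mathbb EZ_iZ_j=G_{\rho_{ij}}(t_i,t_j)$. The second formula also holds for $i=j$, as one sees by taking two independent copies of $\xi_i$.

Lemma 2 now gives (7). Hence $\min q\le\mathbb E\,q(Z)\le V+\kappa\sum|a_{ij}|$. ∎

**Proof of Theorem 1.** Part 1 follows the reduction of [2, 3], with real-valued variables and with a linear term in place of a cardinality constraint. Part 2 makes the quadratic coefficients equal and rescales the box.

*Part 1: a gap close to $\kappa$.* Fix a small $\beta\in(0,1/2)$. For $p\in(0,1/2)$, put $\rho=p/(1-p)$ and
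$$\Gamma(\mu)=G_{-\rho}\bigl(\Phi^{-1}(\mu),\Phi^{-1}(\mu)\bigr),\qquad0\le\mu\le1.$$
Choose a rational $p$ with $\Gamma(p)\ge\kappa-\beta$. The derivative
$$\Gamma'(\mu)=2\Phi\left(\sqrt{\tfrac{1+\rho}{1-\rho}}\;\Phi^{-1}(\mu)\right)$$
is increasing, and $0<\Gamma'(p)<1$. Choose a rational $\lambda\in[0,1]$ within $\beta$ of $\Gamma'(p)$. By convexity,
$$\Gamma(\mu)-\lambda(\mu-p)\ge\kappa-2\beta\quad\text{for all }\mu\in[0,1].\tag{8}$$

Let $a,b\in\{0,1\}^R$ be random strings whose coordinate pairs are independent and equal $(1,0)$, $(0,1)$, $(0,0)$ with probabilities $p$, $p$, $1-2p$. Each bit has mean $p$, and each pair has correlation $-\rho$.

For $H:\{0,1\}^R\to[0,1]$ and $0<\gamma<1$, define the noisy influences
$$I_i(H)=\sum_{U\ni i}(1-\gamma)^{2|U|}\widehat H(U)^2,$$
where $\widehat H(U)$ are the coefficients in the orthonormal $p$-biased Fourier basis. Each $I_i$ is convex in $H$ and is at most 1. By Parseval's identity, $\sum_iI_i(H)\le K:=\max_kk(1-\gamma)^{2k}$.

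We use the following form of the Majority is Stablest theorem ([3, Theorem 2.13], derived from [4, 13]):

*There are $\tau,\gamma\in(0,1)$, depending only on $p$ and $\beta$, such that $\max_iI_i(H)\le\tau$ implies*
$$\mathbb E[H(a)H(b)]\ge\Gamma(\mathbb EH(a))-\beta.\tag{9}$$

Apply the Unique Games Theorem with $\eta\le\min(\beta/2,\ \beta\tau^2/(4K))$. For every right vertex $w$ and every string $y\in\{0,1\}^R$, introduce a variable $F_w(y)\in[0,1]$.

Choose a left vertex $v$ with probability proportional to its degree. Then choose two independent uniform edges $e=(v,w)$ and $e'=(v,w')$ at $v$. Each of them is uniformly distributed over all edges. Writing $(a\circ\pi)_j=a_{\pi(j)}$, define
$$q=\mathbb E\bigl[F_w(a\circ\pi_e)\,F_{w'}(b\circ\pi_{e'})\bigr]-\lambda\bigl(\mathbb E\,F_w(a\circ\pi_e)-p\bigr).$$
This is a rational quadratic polynomial, computable in polynomial time. Its quadratic coefficients are non-negative and sum to 1.

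Suppose that a labeling $\ell$ satisfies a fraction $\ge1-\eta$ of the edges. Set $F_w(y)=y_{\ell(w)}$. The second term of $q$ vanishes. Whenever $e$ and $e'$ are both satisfied, the product in the first term is $a_{\ell(v)}b_{\ell(v)}=0$. Thus $\min q\le2\eta\le\beta$.

Suppose instead that every labeling satisfies a fraction $\le\eta$. Take any values of the variables, and put $H_v(y)=\mathbb E[F_w(y\circ\pi_e)\mid v]$. Then
$$q=\mathbb E_v\Bigl[\mathbb E\,H_v(a)H_v(b)-\lambda\bigl(\mathbb EH_v(a)-p\bigr)\Bigr].\tag{10}$$
Call $v$ *exceptional* if $I_i(H_v)>\tau$ for some $i$, and let $\xi$ be the probability that $v$ is exceptional.

Label each exceptional $v$ by such an $i$. Label each $w$ by a random element of the set $\{j:I_j(F_w)\ge\tau/2\}$, which has at most $2K/\tau$ elements. Choose all labels left undefined arbitrarily.

By convexity, at least a fraction $\tau/2$ of the edges at an exceptional $v$ have $I_{\pi_e^{-1}(i)}(F_w)\ge\tau/2$. So the expected fraction of satisfied edges is at least $\xi\tau^2/(4K)$. Therefore $\xi\le\beta$.

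The bracket in (10) is always at least $-1$. For non-exceptional $v$, it is at least $\kappa-3\beta$ by (8) and (9). Hence $q\ge\kappa-5\beta$. We have shown that it is NP-hard to distinguish
$$\min q\le\beta\qquad\text{from}\qquad\min q\ge\kappa-5\beta.\tag{11}$$

*Part 2: equal coefficients and narrow intervals.* Rename the variables $y_1,\ldots,y_N$ and write
$$q(y)=\sum_{i,j=1}^NA_{ij}y_iy_j+l(y),$$
where $l$ is affine, $A_{ij}=A_{ji}\ge0$, and $\sum_{i,j}A_{ij}=1$. Choose an odd prime $r$, bounded by a polynomial in $N$, such that
$$N^2(3+\ln r)/\sqrt r\le\beta,\qquad r^\delta\ge4N^2.$$

Introduce $n=Nr$ variables $z_{i\alpha}\in[0,1]$, $\alpha\in\mathbb Z_r$, and put $y_i=r^{-1}\sum_\alpha z_{i\alpha}$. Join distinct pairs $(i,\alpha)$ and $(j,\alpha')$ by an edge when $\alpha\alpha'\bmod r$ belongs to
$$P_{ij}=\{0,\ldots,\lfloor rA_{ij}\rfloor-1\}.$$
Let $m$ be the number of edges, and define
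$$Q(z)=\sum_{\text{edges}}z_{i\alpha}z_{j\alpha'}+\frac{r^2}2\,l(y).$$

In the Fourier expansion of the indicator of $P_{ij}$ on $\mathbb Z_r$, the constant coefficient is within $1/r$ of $A_{ij}$. The coefficient at frequency $h$, for $0<|h|<r/2$, has absolute value at most $1/(2|h|)$. For such $h$, the matrix with entries $\exp(2\pi\sqrt{-1}\,h\alpha\alpha'/r)$ has operator norm $\sqrt r$. Therefore
$$\left|\frac1{r^2}\sum_{\alpha\alpha'\in P_{ij}}z_{i\alpha}z_{j\alpha'}-A_{ij}y_iy_j\right|\le\frac1r+\frac{1+\ln r}{\sqrt r}.$$
Sum over $i,j$ and remove the at most $Nr$ terms with $(i,\alpha)=(j,\alpha')$. This gives
$$\left|\frac2{r^2}Q(z)-q(y)\right|\le\beta\quad\text{for all }z\in[0,1]^n.$$
Taking all $z_{i\alpha}=1$ shows that $|2m/r^2-1|\le\beta$. In particular, $m\ge r^2/4\ge n^{2-\delta}$. Since $y$ ranges over all of $[0,1]^N$, we also have $|2r^{-2}\min Q-\min q|\le\beta$.

Let $\varepsilon=\varepsilon(n)$, and consider
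$$f(x)=D\varepsilon^2\,Q\left(\frac{1-x_1}\varepsilon,\ldots,\frac{1-x_n}\varepsilon\right)\quad\text{on }[1-\varepsilon,1]^n.$$
This polynomial has the required form, with $S=mD$. An estimate of $\min f$ with accuracy $cS\varepsilon^2$ yields an estimate of $\min q$ with error at most
$$\Delta=c(1+\beta)+\beta.$$
Because $c<\kappa/2$, we can choose $\beta$ so that $2\Delta<\kappa-6\beta$. The estimate then decides (11).

*Part 3: the case $c<1/136$.* Here Part 1 can be replaced by Håstad's theorem [8] that approximating the maximum cut within any fixed ratio greater than $16/17$ is NP-hard.

For a graph with non-negative edge weights $w_{ij}$ summing to 1, put
$$q(y)=\sum_{\text{edges}}w_{ij}\left(y_iy_j-\frac{y_i+y_j}2\right).$$
This polynomial is multilinear, so its minimum is attained at a vertex of the cube. Hence $\min q=-W/2$, where $W\ge1/2$ is the weight of a maximum cut.

Apply Part 2 with $\beta$ so small that $\Delta<1/136$. We obtain $W$ with error at most $2\Delta$, and thus a number between $W-4\Delta\ge(1-8\Delta)W$ and $W$. Since $1-8\Delta>16/17$, computing such a number is NP-hard. ∎

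**Proof of the Corollary.** Use Theorem 1 with $c=1/200$, with $\delta/2$ in place of $\delta$, and with $\varepsilon(n)=\min(1,\varepsilon_0(n))$. In Part 2, take $r$ large enough that $cDn^{\delta/2}\ge C$. Then $Cn^{2-\delta}\le cDm=cS$. ∎

**Proof of Theorem 2.** Let $x^{(0)}$ be the midpoint of the box, and let $T$ be the second-order Taylor polynomial of $f$ at $x^{(0)}$.

A monomial of degree $d_k\ge2$ contributes $\binom{d_k}2$ quadratic terms to $T$, one for each pair of its factors. Each has a coefficient of absolute value at most $D_k$. So the absolute values of the quadratic coefficients of $T$ sum to at most $S$.

Let $x$ be a point of the box. Along the segment $x^{(0)}+t(x-x^{(0)})$, $0\le t\le1$, each factor has absolute value at most $B$, and its derivative has absolute value at most $\varepsilon/2$. Taylor's formula gives
$$|f(x)-T(x)|\le\sum_{k:\,d_k\ge3}\binom{d_k}3|c_k|B^{d_k-3}\left(\frac\varepsilon2\right)^3\le\frac{d-2}{24B}\,S\varepsilon^3.\tag{12}$$

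Parametrize each input interval affinely by $z_i\in[0,1]$. This turns $T$ into a polynomial $q(z)$ with $\sum_{i\le j}|a_{ij}|\le S\varepsilon^2$. By Proposition 1,
$$\left|\min T-(V+c^*S\varepsilon^2)\right|\le c^*S\varepsilon^2.\tag{13}$$

The set $K_n$ is convex and compact, all its coordinates lie in $[0,1]$, and membership of a rational point can be tested in polynomial time. It contains a ball of radius $1/\mathrm{poly}(n)$ around the point
$$p_i=\tfrac12,\qquad X_{ii}=\tfrac13,\qquad X_{ij}=\tfrac14\quad(i\ne j).$$
Indeed, at this point $X-pp^T=I/12$, and all inequalities (1) have constant slack. Hence the ellipsoid method [7] computes $V$ to any rational tolerance, in time polynomial in the bit lengths of the input and the tolerance.

Compute $V+c^*S\varepsilon^2$ with error at most $(c-c^*)S\varepsilon^2$, using a fixed rational approximation of $c^*$. By (12) and (13), the result estimates $\min f$ with the stated accuracy. Applying the same procedure to $-f$ gives the upper endpoint. ∎

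**Proof of Proposition 2.** Consider systems of $m$ equations $u_iu_ju_k=\pm1$, each in three distinct variables with values $\pm1$. By Håstad's theorem [8], for every small $\eta>0$ it is NP-hard to distinguish systems where a fraction $\ge1-\eta$ can be satisfied from systems where at most a fraction $1/2+\eta$ can.

Let $f$ be the sum of the corresponding monomials $\pm x_ix_jx_k$, on the box $[-B,B]^n$. Then $\varepsilon=2B$ and $S\le3mB$. By multilinearity, $\max f\ge(1-2\eta)mB^3$ in the first case, and $\max f\le2\eta\,mB^3$ in the second.

The allowed error is $cS\varepsilon^2\le12c\,mB^3$. An estimate with this error separates the two cases once $24c<1-4\eta$. ∎
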